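# EXACT INERTIA AND RELAXATION THRESHOLDS FOR THE SELF-ADAPTIVE POPOV SUBGRADIENT EXTRAGRADIENT ALGORITHM ON NON-LIPSCHITZ PROBLEMS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Popov subgradient extragradient algorithm of Wairojjana, Rehman, Pakkaranang and Khanpanuk has inertia $\vartheta$, relaxation $\beta$ and an explicit step size rule with parameter $\mu$. It never uses the Lipschitz-type constants, and we ask whether they need to exist. We work in Euclidean spaces, with constant parameters in the range of that paper. We allow an arbitrary modulus of continuity and assume pseudomonotonicity with respect to the solution set. The algorithm solves every such equilibrium problem if and only if $\vartheta=0$ and $\beta=1$. For any other choice, and any modulus weaker than Lipschitz, it can converge to a non-solution of a monotone problem on an interval. The criterion is the same for variational inequalities. For equations, the criterion is that an explicit quadratic has no zero in $[\mu/2,1]$. If each reduction of the step is limited to a fixed factor, the criterion for variational inequalities becomes $\beta(1+\vartheta)\ge1$. Changing one term of the rule restores convergence for all admissible parameters.

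**AMS Subject Classification:** 65K15, 47H05, 90C33

**Key Words:** equilibrium problems; Popov's method; self-adaptive step size; inertia; relaxation; non-Lipschitz variational inequalities

## 1. Introduction

The equilibrium problem [1] is a common form for convex minimization, variational inequalities and Nash games. Its explicit proximal methods are usually analysed under the Lipschitz-type condition of Mastroeni [2].

Popov's method [3] needs only one new operator value per iteration. Malitsky and Semenov [5] combined it with the half-space step of Censor, Gibali and Reich [4]. Versions for equilibrium problems appear in [6, 7], and Hieu, Quy and Vy [8] gave step size rules that need no Lipschitz-type constants.

In 2020, Wairojjana et al. [9] joined these ideas with inertia $\vartheta$ and relaxation $\beta$; their method is Algorithm 1 below. They proved weak convergence for pseudomonotone Lipschitz-type bifunctions when

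$$0\le\vartheta<\sqrt5-2,\qquad 0<\beta\le1,\qquad 0<\mu<\bar\mu:=\frac{\frac12-2\vartheta-\frac12\vartheta^2}{2-\vartheta+2\vartheta^2+\vartheta^3}.\tag{1}$$

Global Lipschitz continuity has been weakened in other settings. There are adaptive methods for locally Lipschitz operators [10, 11], and Popov methods under generalized smoothness [12, 13] or Hölder continuity [14]. Closest to our question, Wang, Liu and Yang [15] treat non-Lipschitz operators with a self-adaptive Tseng method. These results suggest that Algorithm 1 should also work when its constants do not exist.

We determine exactly when it does. The answer is governed by $\vartheta$ and $\beta$, although the bound on $\mu$ in (1) does not involve $\beta$. Throughout, the space is finite-dimensional, the parameters are constant and satisfy (1), and the problems satisfy Assumption 2.1.

| Problems | Step size rule | Every run converges to a solution if and only if |
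|---|---|---|
| equilibrium problems, or variational inequalities | that of [9] | $\vartheta=0$ and $\beta=1$ |
| equations $F(x)=0$ | that of [9] | $r^2-(1-\beta)\big((1+\vartheta)r-\vartheta\big)\neq0$ on $[\mu/2,1]$ |
| variational inequalities | safeguarded by $\lambda_{n+1}\ge\kappa\lambda_n$ | $\beta(1+\vartheta)\ge1$ |

The counterexamples in the first two rows are monotone. The one in the third row is only claimed to be pseudomonotone with respect to its solution set.

The failures have a common cause. The rule treats a small value of $\|y_n-y_{n-1}\|$ as a sign that a solution is near. With inertia or relaxation, this difference can almost vanish by cancellation far from any solution, and the resulting reduction of the step can prepare the next cancellation. We are not aware of earlier results on this effect. Our energy estimate follows [9]. Prescribing an orbit first and interpolating the data afterwards is a classical device; see, for example, [16].

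Section 2 fixes the assumptions. Section 3 treats equilibrium problems and gives a repaired rule. Section 4 treats variational inequalities and equations. Section 5 gives a failing run in closed form.

## 2. Background

Let $\mathbb K$ be a nonempty closed convex subset of a Euclidean space $\mathbb E$, with normal cone $N_{\mathbb K}$ and projection $P_{\mathbb K}$. For $f:\mathbb K\times\mathbb E\to\mathbb R$, the equilibrium problem is

$$\text{find }p^*\in\mathbb K\text{ with }f(p^*,y)\ge0\quad\forall y\in\mathbb K.\tag{EP}$$

Its solution set is $EP(f,\mathbb K)$. The bifunction is *monotone* if $f(x,y)+f(y,x)\le0$ on $\mathbb K$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ on $\mathbb K$. Put

$$D(x,y,z)=f(x,z)-f(x,y)-f(y,z).$$

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It satisfies $\omega(t)\le\omega(1)(1+t)$.

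**Lemma 2.1.** ([17]) *Let $g:\mathbb E\to\mathbb R$ be convex and let $C$ be nonempty, closed and convex. A point $z\in C$ minimizes $g+\frac12\|w-\cdot\|^2$ over $C$ if and only if $w-z\in\partial g(z)+N_C(z)$. In that case $g(y)-g(z)\ge\langle w-z,y-z\rangle$ for $y\in C$. The map $w\mapsto z$ is nonexpansive.*

**Lemma 2.2.** ([18]) *Let $\varphi_n,c_n\ge0$, $\sum c_n<\infty$ and $0\le\vartheta<1$. If $\varphi_{n+1}\le\varphi_n+\vartheta(\varphi_n-\varphi_{n-1})+c_n$, then $\{\varphi_n\}$ converges.*

**Lemma 2.3.** ([19]) *A self-map of a product of nonempty compact intervals that is continuous in the product topology has a fixed point.*

**Assumption 2.1.**

- (a1) $f(x,x)=0$ on $\mathbb K$, $EP(f,\mathbb K)\ne\emptyset$, and $f(x,p^*)\le0$ for all $x\in\mathbb K$ and $p^*\in EP(f,\mathbb K)$.
- (a2) For some modulus $\omega$ and all $x,y\in\mathbb K$, $z\in\mathbb E$, we have $D(x,y,z)\le t\,\omega(t)$, where $t=\|x-y\|+\|y-z\|$.
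- (a3) $f(\cdot,y)$ is upper semicontinuous on $\mathbb K$ for each $y\in\mathbb K$.
- (a4) $f(x,\cdot)$ is convex on $\mathbb E$ for each $x\in\mathbb K$.

The last part of (a1) is *pseudomonotonicity with respect to the solution set*. It is the only consequence of pseudomonotonicity used in [9]. The Lipschitz-type condition is (a2) with $\omega(t)=ct$. A modulus that is not bounded by a linear one satisfies $\omega(t)/t\to\infty$ as $t\downarrow0$.

## 3. Main Results

Fix parameters satisfying (1). In particular, $\vartheta<1/4$ and $\mu<1/4$.

**Algorithm 1** ([9])

INITIALIZATION: Choose $x_0,x_1\in\mathbb E$, $y_0\in\mathbb K$ and $\lambda_1>0$. Repeat the following for $n\ge1$.

STEP 1: Put $w_n=x_n+\vartheta(x_n-x_{n-1})$ and
$$y_n=\arg\min\{\lambda_nf(y_{n-1},y)+\tfrac12\|w_n-y\|^2:y\in\mathbb K\}.$$

STEP 2: Take $u_n\in N_{\mathbb K}(y_n)$ with $w_n-y_n-u_n\in\lambda_n\partial_2f(y_{n-1},y_n)$. Put $E_n=\{z:\langle u_n,z-y_n\rangle\le0\}$ and
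$$z_n=\arg\min\{\lambda_nf(y_n,y)+\tfrac12\|w_n-y\|^2:y\in E_n\},\qquad x_{n+1}=(1-\beta)w_n+\beta z_n.$$

STEP 3: Put $a_n=\|y_n-y_{n-1}\|$, $b_n=\|z_n-y_n\|$ and $D_n=D(y_{n-1},y_n,z_n)$. If $D_n\le0$, set $\lambda_{n+1}=\lambda_n$. Otherwise set
$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu(a_n^2+b_n^2)}{2D_n}\Big\}.\tag{R}$$

In [9], $x_1$ is obtained by a proximal step from $w_0$. By Lemma 2.1, every start with $x_1\in\mathbb K$ arises in this way: adjust $x_{-1}$ if $\vartheta>0$, and the otherwise unused $x_0$ if $\vartheta=0$. All our counterexamples have $x_1\in\mathbb K$. We omit the stopping test $z_n=w_n=y_n$, which holds only at solutions.

We also consider two variants of the rule.

- (R$_\kappa$), for $0<\kappa<1$: take the maximum of $\kappa\lambda_n$ and the value in (R).
- (R$^+$): in (R), replace $a_n^2$ by $\tilde a_n^2:=2\|w_n-y_n\|^2+2\|w_n-y_{n-1}\|^2\ge a_n^2$.

The algorithm is *reliable* on a class of problems if every run on every problem of the class converges to a solution. An index $n$ is a *cut* if $r_n:=\lambda_{n+1}/\lambda_n<1$. Put

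$$\rho=1-\beta,\quad\gamma=\frac{\beta}{1-\vartheta},\quad d_n=w_n-z_n,\quad v_n=x_n-x_{n-1},\quad\xi_n=x_n+\frac{\vartheta}{1-\vartheta}v_n.$$

The definitions give

$$\begin{gathered}v_{n+1}=\vartheta v_n-\beta d_n,\qquad x_{n+1}=z_n+\rho d_n,\qquad\xi_{n+1}=\xi_n-\gamma d_n,\\ z_n-z_{n-1}=v_{n+1}-\rho(d_n-d_{n-1}).\end{gathered}\tag{2}$$

**Lemma 3.1.** *Under Assumption 2.1, for all $y\in\mathbb K$,*
$$\lambda_nf(y_n,y)\ge\langle d_n,y-y_n\rangle+b_n^2-\lambda_nD_n.\tag{3}$$
*In particular, $b_n^2\le\lambda_nD_n$, and for $p^*\in EP(f,\mathbb K)$,*
$$\|z_n-p^*\|^2\le\|w_n-p^*\|^2-\|w_n-y_n\|^2-b_n^2+2\lambda_nD_n.\tag{4}$$

*Proof.* Since $\mathbb K\subset E_n$, Lemma 2.1 gives
$$\lambda_n[f(y_n,y)-f(y_n,z_n)]\ge\langle d_n,y-z_n\rangle.$$
The subgradient inequality and $z_n\in E_n$ give
$$\lambda_n[f(y_{n-1},z_n)-f(y_{n-1},y_n)]\ge\langle w_n-y_n,z_n-y_n\rangle.$$
Adding these yields (3). For the other two claims, take $y=y_n$ and $y=p^*$. ☐

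**Lemma 3.2.** *Under Assumption 2.1 and any of the three rules, the following hold.*

*(i) The iterates are bounded, and $v_n,d_n,a_n,b_n\to0$.*

*(ii) If a cluster point of $\{y_n\}$ is a solution, then $x_n,w_n,y_n,z_n$ converge to it. Such a cluster point exists if $\liminf\|d_n\|/\lambda_n=0$, and hence if there are only finitely many cuts.*

*(iii) Along the cuts, $a_n+b_n=o(\lambda_{n+1})$.*

*Proof.* Fix $\mu'\in(\mu,\bar\mu)$. Put $t_n=a_n+b_n$, $c=\omega(1)$ and
$$\epsilon_n=[2\lambda_nD_n-\mu'(\tilde a_n^2+b_n^2)]_+.$$
If $\epsilon_n>0$, then $r_n\le\max\{\kappa,\mu/\mu'\}$, where $\kappa=0$ for (R) and (R$^+$). Thus $\lambda_n$ decreases geometrically along these indices. Once $8c\lambda_n\le\mu'$, condition (a2) gives
$$\epsilon_n\le[2c\lambda_nt_n-\mu't_n^2/4]_+\le4c^2\lambda_n^2/\mu'.$$
Hence $\sum\epsilon_n<\infty$.

Let $\varphi_n=\|x_n-p^*\|^2$ and $\alpha_n=\|w_n-y_n\|^2+b_n^2$. As in [9],
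$$\|w_n-p^*\|^2=(1+\vartheta)\varphi_n-\vartheta\varphi_{n-1}+\vartheta(1+\vartheta)\|v_n\|^2,$$
$$\|w_n-y_{n-1}\|^2\le(1+\vartheta)\alpha_{n-1}+\vartheta(1+\vartheta)\|v_n\|^2.$$
By (4) and convexity of the squared norm, for $n\ge2$,
$$\begin{aligned}\varphi_{n+1}-(1+\vartheta)\varphi_n+\vartheta\varphi_{n-1}\le{}&(1+2\mu')\vartheta(1+\vartheta)\|v_n\|^2-\beta(1-2\mu')\alpha_n\\&+2\beta\mu'(1+\vartheta)\alpha_{n-1}+\epsilon_n.\end{aligned}\tag{5}$$
From (2), $\|v_{n+1}\|^2\le\vartheta\|v_n\|^2+2\beta\alpha_n/(1-\vartheta)$. Therefore
$$\sum_{n\le N}\|v_n\|^2\le C+\frac{2\beta}{(1-\vartheta)^2}\sum_{n\le N}\alpha_n.$$
Summing (5) now gives $\varphi_{N+1}-\vartheta\varphi_N+\beta\eta\sum_{n\le N}\alpha_n\le C$, where
$$\eta=1-2\mu'(2+\vartheta)-\frac{2(1+2\mu')\vartheta(1+\vartheta)}{(1-\vartheta)^2}.$$
The inequality $\eta>0$ is equivalent to $\mu'<\bar\mu$. So $\{\varphi_n\}$ is bounded and $\sum(\alpha_n+\|v_n\|^2)<\infty$, which proves (i).

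By (5) and Lemma 2.2, $\lim\|x_n-p^*\|$ exists for every solution $p^*$. This gives the first claim of (ii). If $d_n/\lambda_n\to0$ along a subsequence, then (3), (a2) and (a3) show that the cluster points of $y_n$ along it are solutions.

Finally, at a cut, $\mu t_n^2/2\le2\lambda_{n+1}D_n\le2\lambda_{n+1}t_n\omega(t_n)$. This proves (iii). ☐

The next lemma constructs a stalling orbit on the line. Suppose that $(\vartheta,\beta)\ne(0,1)$, and put $\varepsilon=\beta/8$. The intended set of cuts is
$$J=\{1,2,3,\dots\}\ \text{ if }\vartheta=0,\qquad J=\{2,4,6,\dots\}\ \text{ if }\vartheta>0.$$
Let $\phi_n\ge0$ satisfy $\sum\phi_n\le\varepsilon$, with $\phi_n>0$ for $n\notin J$. Let $Q$ be the set of sequences $r=(r_n)_{n\ge1}$ such that $r_n=1$ for $n\notin J$ and, for $n\in J$,
$$\rho/2\le r_n\le\rho\ \text{ if }\vartheta=0,\qquad\vartheta^2\phi_{n-1}/2\le r_n\le1/2\ \text{ if }\vartheta>0.$$
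For $r\in Q$ define
$$\lambda_1=A_1=1,\qquad\lambda_{n+1}=r_n\lambda_n,\qquad A_{n+1}=A_n+(1-r_n)\phi_n+\phi_{n+1}.$$
Then $1\le A_n\le A_{n+1}\le1+2\varepsilon$. Also $\lambda_{n+1}\ge\ell_n$, for a number $\ell_n>0$ that depends only on the parameters and on $\phi_1,\dots,\phi_{n-1}$.

**Lemma 3.3.** *For $n\in J$, let $s_n:Q\to[\phi_n,\varepsilon]$ be positive and continuous. There exist $r\in Q$ and real sequences $x_n,w_n,y_n,z_n\to0$ such that, for $n\ge1$,*
$$w_n=x_n+\vartheta v_n,\qquad z_n=w_n+\lambda_nA_n=y_n+\lambda_{n+1}\phi_n,\qquad x_{n+1}=\rho w_n+\beta z_n,\tag{6}$$
$$y_{n-1}-y_n=\lambda_{n+1}s_n(r)\ \ (n\in J),\qquad y_{n-1}-y_n\ge4\varepsilon\lambda_n\ \ (n\notin J).\tag{7}$$

*Proof.* Given $r,x_0,x_1$, equations (6) define everything except $y_0$. We choose $y_0$ so that (7) holds for $n=1$. For $n\ge2$, (2) gives $v_{n+1}=\vartheta v_n+\beta\lambda_nA_n$ and
$$y_{n-1}-y_n=-v_{n+1}+\rho(\lambda_{n-1}A_{n-1}-\lambda_nA_n)+\lambda_{n+1}\phi_n-\lambda_n\phi_{n-1}.\tag{8}$$

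*Case $\vartheta=0$.* By (8), condition (7) at index $n+1$ is equivalent to
$$r_n=\frac{\rho A_n}{A_{n+1}+\phi_n+r_{n+1}(s_{n+1}-\phi_{n+1})}.$$
The right side is continuous in $r$ and lies in $[\rho/2,\rho]$. Lemma 2.3 gives a solution in $Q$.

*Case $\vartheta>0$.* For even $n$ we have $\lambda_n=\lambda_{n-1}$, and (7) is equivalent to
$$v_{n+1}=-\lambda_nB_n,\qquad B_n:=\phi_{n-1}+\rho\phi_n+r_n(s_n-\phi_n)\in[\phi_{n-1},2\varepsilon].$$
For $n=2$ this can be arranged by the choice of $v_1$. Since
$$v_{n+3}=\vartheta^2v_{n+1}+\beta r_n\lambda_n(\vartheta A_{n+1}+A_{n+2}),$$
the condition passes from $n$ to $n+2$ if
$$r_n=\frac{\vartheta^2B_n}{B_{n+2}+\beta(\vartheta A_{n+1}+A_{n+2})}.$$
The denominator lies in $[\beta,2]$, so the right side lies in $[\vartheta^2\phi_{n-1}/2,1/2]$. Lemma 2.3 applies again.

Now let $n\ge3$ be odd. From $v_{n+2}<0$ we get $-v_{n+1}\ge\beta\lambda_n$. Also $\lambda_{n-1}A_{n-1}\ge2\lambda_n\ge\lambda_nA_n$. So (8) is at least $(\beta-\varepsilon)\lambda_n\ge4\varepsilon\lambda_n$.

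In both cases $\sum\lambda_n<\infty$, and hence $\sum|v_n|<\infty$. The four sequences have a common limit, which we translate to $0$. ☐

**Theorem 3.1.** *Consider Algorithm 1 with rule (R).*

*(i) If $\vartheta=0$ and $\beta=1$, it is reliable on the problems satisfying Assumption 2.1.*

*(ii) Let $(\vartheta,\beta)\ne(0,1)$, and let $\omega$ be any modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a monotone problem on a compact interval, satisfying Assumption 2.1 with this $\omega$, on which some run converges to a non-solution.*

*Proof.* (i) By (a1) and (a2),
$$f(x,z)\le f(p^*,z)+t\omega(t),\qquad t=\|x-p^*\|+\|p^*-z\|.$$
So $f$ is bounded above on bounded sets. Since $f(y_n,y_n)=0$, the sets $\partial_2f(y_n,y_n)$ are bounded by a common constant $C$.

Take $g\in\partial_2f(y_{n-1},y_{n-1})$. The proximal map of Step 1 sends $y_{n-1}+\lambda_ng$ to $y_{n-1}$, and it sends $w_n=z_{n-1}$ to $y_n$. Hence $a_n\le b_{n-1}+C\lambda_n$.

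Put $k_n=b_n/\lambda_{n+1}$. Along cuts, $k_n\to0$ by Lemma 3.2(iii). At other indices, $b_n^2\le\lambda_nD_n$ gives
$$k_n^2\le\omega(a_n+b_n)\,(k_{n-1}+C+k_n).$$
In both cases $k_n\le o(1)(1+k_{n-1})$, so $k_n\to0$. Along cuts, therefore,
$$\|d_n\|=\|z_{n-1}-z_n\|\le b_{n-1}+a_n+b_n=o(\lambda_n).$$
Lemma 3.2(ii) now applies, whether the cuts are finite or infinite in number.

(ii) Put $\theta=\sqrt{\mu/(2-\mu)}<1$. Choose $\phi_n\in(0,2^{-n}\theta\varepsilon]$ successively, so small that
$$\min\{\phi_n,t/\ell_n\}\le2^{-n}\omega(t)\qquad\forall t\ge0.\tag{9}$$
This is possible because $\omega(t)/t\to\infty$ and $\ell_n$ is already determined. Apply Lemma 3.3 with $s_n=\phi_n/\theta$. Then $b_n=\lambda_{n+1}\phi_n$ and $a_n\ge b_n/\theta$, with equality on $J$. In particular, $y_n<z_n<y_{n-1}$.

Define continuous nondecreasing functions $F,G$ on $\mathbb R$, each a constant plus a sum of linear ramps. The $n$th ramp of $F$ rises by $\phi_n$ on $[y_n,y_{n-1}]$. The $n$th ramp of $G$ rises by $(1-r_n)\phi_n$ on $[y_n,z_n]$. Both ramps have slope at most $1/\ell_n$, so $F$ and $G$ have modulus $\omega$ by (9).

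Choose the constants so that $F(y_1)+G(z_1)=-1$. Then $F+G\le-1+\phi_1<0$ everywhere, and
$$F(y_n)+G(z_n)=-A_n,\qquad F(y_{n-1})+G(y_n)=-A_n+r_n\phi_n.\tag{10}$$

Let $\mathbb K=[-M,M]$ contain the whole orbit in its interior, and put
$$f(x,y)=F(x)(y-x)+\int_x^yG(t)\,dt.$$
This bifunction is monotone, and $D(x,y,z)=(F(x)-F(y))(z-y)$. Assumption 2.1 holds, and the only solution is $M$.

By (6) and (10), the points $y_n,z_n$ satisfy the optimality conditions of Steps 1 and 2, with $u_n=0$. Since $D_n=\phi_nb_n$ and $1+\theta^{-2}=2/\mu$,
$$\frac{\mu(a_n^2+b_n^2)}{2D_n}\ge\frac{b_n}{\phi_n}=\lambda_{n+1},$$
with equality on $J$. Thus (R) produces the prescribed steps. The orbit is a run, and its limit is $0\ne M$. ☐

**Theorem 3.2.** *With rule (R$^+$), Algorithm 1 is reliable on the problems satisfying Assumption 2.1, for all parameters in (1).*

*Proof.* At a cut,
$$\mu(\tilde a_n^2+b_n^2)\le2\lambda_n(\tilde a_n+b_n)\,\omega(a_n+b_n).$$
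Hence $\|d_n\|\le\tilde a_n+b_n=o(\lambda_n)$ along cuts. Apply Lemma 3.2(ii). ☐

## 4. Application to variational inequality problem

Let $f(x,y)=\langle F(x),y-x\rangle$. Denote by $\mathcal V$ the class of these problems, in all finite dimensions, for which $F$ is uniformly continuous on $\mathbb K$ and (a1) holds. A uniformly continuous map on a convex set has a concave modulus, so Assumption 2.1 is satisfied.

Writing $F_n=F(y_n)$, we have
$$y_n=P_{\mathbb K}(w_n-\lambda_nF_{n-1}),\qquad u_n=w_n-\lambda_nF_{n-1}-y_n,\qquad z_n=P_{E_n}(w_n-\lambda_nF_n),$$
and $D_n=\langle F_{n-1}-F_n,z_n-y_n\rangle$. Lemma 3.1 gives $b_n\le\lambda_n\|F_n-F_{n-1}\|=o(\lambda_n)$.

**Theorem 4.1.** *With rule (R), Algorithm 1 is reliable on $\mathcal V$ if and only if $\vartheta=0$ and $\beta=1$. Otherwise it can converge to a non-solution of a monotone problem on a segment in $\mathbb R^2$.*

*Proof.* Sufficiency follows from Theorem 3.1(i). For necessity, take $\phi_n=0$ on $J$ and $\phi_n=2^{-n}\mu\varepsilon$ off $J$. This fixes $Q$ and the numbers $\ell_n$. A second coordinate will play the role of $G$.

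Put $\lambda_0=r_0=1$ and $X_{-1}=X_1=0$. For positive numbers $X_0,X_2,X_3,\dots$, define
$$W_n=(1+\vartheta)X_n+\vartheta X_{n-1},\qquad T_n=(W_n+X_{n+1})/\beta,$$
$$Z_n=T_n-W_n,\qquad U_n=W_n+r_{n-1}T_{n-1}.$$
Then $Z_n>0$ for $n\ge1$. Choose $X_0,X_2,X_3,\dots$ successively so small that, for all $r\in Q$,
$$T_n/\lambda_n\to0,\qquad U_n,Z_n\le\mu\varepsilon\lambda_{n+1},\qquad2r_nU_n>\mu Z_n\ \ (n\in J).\tag{11}$$
The first two conditions only require smallness relative to the $\ell_n$. The third is obtained as follows.

- If $\vartheta>0$ and $n$ is even, then $U_n\ge\vartheta X_{n-2}>0$, while $Z_n$ involves only later terms of the sequence $X$.
- If $\vartheta=0$, require $X_2\le\rho X_0$, which settles $n=1$. For $n\ge2$, require $X_{n+1}\le\rho X_n$. Then $U_n\ge X_n/(2\beta)$ and $Z_n\le2\rho X_n/\beta$, so $2r_nU_n\ge Z_n/4>\mu Z_n$.

For $n\in J$, define $s_n>0$ by
$$(\lambda_{n+1}s_n)^2=\frac{2r_n}{\mu}(Z_n^2+U_nZ_n)-Z_n^2.$$
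By (11), $0<s_n\le\varepsilon$. Apply Lemma 3.3 and construct $F$ as in Theorem 3.1(ii), now with $G=0$. Let $H$ interpolate the values $H(y_n)=(-1)^nT_n/\lambda_n$ linearly, with $H(0)=0$, and let it be constant on each side of $[0,y_0]$. By (11), $H$ is continuous.

On $\mathbb K=[-M,M]\times\{0\}$, with $M$ large, consider the operator $(t,0)\mapsto(F(t),H(t))$. It is monotone, and its only solution is $(M,0)$.

Give $x_n,w_n,y_n,z_n$ the second coordinates $(-1)^nX_n$, $(-1)^nW_n$, $0$ and $(-1)^{n+1}Z_n$. Then $u_n=(0,(-1)^nU_n)$. The point to be projected in Step 2 equals $z_n$ and already lies in $E_n$. So Steps 1 and 2 hold, and
$$\lambda_nD_n=b_n^2+U_nZ_n,\qquad b_n^2=Z_n^2+\lambda_n^2\phi_n^2.$$
On $J$, the definition of $s_n$ makes (R) return $r_n\lambda_n$. Off $J$, we have $2\lambda_nD_n\le6\mu^2\varepsilon^2\lambda_n^2\le\mu a_n^2$, so there is no cut. This run converges to $(0,0)$. ☐

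In the two remaining theorems the ratios $r_n$ are bounded below by a positive number. Then $b_{n-1}=o(\lambda_n)$, so Lemma 3.2(iii) and (2) give, along cuts,
$$v_{n+1}=\rho(d_n-d_{n-1})+o(\lambda_n),\qquad d_n=\vartheta v_n+\rho d_{n-1}+o(\lambda_n).\tag{12}$$

**Theorem 4.2.** *With rule (R), Algorithm 1 is reliable on the problems of $\mathcal V$ with $\mathbb K=\mathbb E$ if and only if*
$$q(r)=r^2-\rho(1+\vartheta)r+\rho\vartheta$$
*has no zero in $[\mu/2,1]$. Otherwise it can converge to a non-solution of a monotone equation on $\mathbb R$.*

*Proof.* Here $d_n=\lambda_nF_n$ and $\lambda_nD_n=b_n^2$. When $b_n>0$, the rule becomes
$$r_n=\min\{1,\tfrac\mu2(1+a_n^2/b_n^2)\}.\tag{13}$$
In particular, $r_n\ge\mu/2$ for all $n$.

*Sufficiency.* Suppose that a run fails. By Lemma 3.2, $\liminf\|F_n\|>0$ and there are infinitely many cuts. Also $F_n-F_{n-1}\to0$.

If $n$ and $n+1$ are both cuts, (12) gives $d_{n+1}=\rho(1+\vartheta)d_n-\rho\vartheta d_{n-1}+o(\lambda_n)$. Hence
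$$r_n=r_{n-1}-q(r_{n-1})/r_{n-1}+o(1).$$
Since $q(1)=\beta$, the polynomial $q$ has a positive minimum on $[\mu/2,1]$. So blocks of consecutive cuts have bounded length, and there are infinitely many blocks.

Let $m<n$ be the first indices of two successive blocks. Then $\lambda_m\le C\lambda_n$. Since $r_{m-1}=r_{n-1}=1$, (12) shows that $v_{m+1}$ and $v_{n+1}$ are $o(\lambda_n)$. By (2),
$$\sum_{k=m+1}^n\vartheta^{n-k}\frac{\lambda_k}{\lambda_n}F_k\to0,$$
where $0^0=1$. The weights decay geometrically in $n-k$, and $F_k-F_{k-1}\to0$. The sum therefore equals $c_nF_n+o(1)$ with $c_n\ge1$. This contradicts $\liminf\|F_n\|>0$.

*Necessity.* Let $q(\zeta)=0$ with $\mu/2\le\zeta<1$. Then $\rho>0$, and near $0$,
$$\frac{(1-r)(r-\vartheta)}{q(r)}=\sum_{j\ge0}h_jr^j,\qquad h_0=-1/\rho.$$
For small $\delta>0$, consider the sequences $(\lambda_n)_{n\ge1}$ with
$$1-2\delta^n/\rho\le\lambda_n/\zeta^n\le1-\delta^n/(2\rho).$$
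Their ratios satisfy $\zeta<r_n<1$. Define
$$t_n=\sqrt{2r_n/\mu-1},\qquad F_n=-1-\sum_{k>n}\delta^k,\qquad y_n=-\sum_{k>n}t_k\lambda_k\delta^k,$$
$$z_n=y_n-\lambda_n\delta^n,\qquad d_n=-\zeta^n+\sum_{j\ge0}h_jz_{n+j}.$$
Uniformly in $n$ and in the sequence, $z_n=-\zeta^n\delta^n(1+O(\delta))$. Consequently
$$d_n/F_n=\zeta^n\big[1-(1+O(\delta))\,\delta^n/\rho\big].$$
So $(\lambda_n)\mapsto(d_n/F_n)$ maps this product of intervals into itself. It is continuous because the series converge uniformly. Lemma 2.3 gives a sequence with $d_n=\lambda_nF_n$.

Put $w_n=z_n+d_n$ and $x_{n+1}=z_n+\rho d_n$. By the choice of $\zeta$ and of the $h_j$, for $n\ge3$,
$$d_n-\rho(1+\vartheta)d_{n-1}+\rho\vartheta d_{n-2}=-z_n+(1+\vartheta)z_{n-1}-\vartheta z_{n-2}.$$
This says that $w_n=x_n+\vartheta v_n$. Moreover, $z_n=w_n-\lambda_nF_n$, $y_n=w_n-\lambda_nF_{n-1}$ and $a_n/b_n=t_n$, so (13) holds.

The $y_n$ increase strictly to $0$ and the $F_n$ increase to $-1$. Interpolate $F(y_n)=F_n$ linearly, and extend $F$ with slope $1$ on both sides. Then $F$ is increasing and uniformly continuous, and its only zero is $1$. After a shift of the index by two, we have a run converging to $0$. ☐

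The counterexamples for $\vartheta>0$ in Theorems 3.1 and 4.1 use very deep cuts. The next result shows exactly when forbidding such cuts is enough.

**Theorem 4.3.** *Let $0<\kappa<1$. With rule (R$_\kappa$), Algorithm 1 is reliable on $\mathcal V$ if and only if $\beta(1+\vartheta)\ge1$. Otherwise there is a problem of $\mathcal V$ in $\mathbb R^3$ with a run none of whose cluster points is a solution.*

*Proof of sufficiency.* The hypothesis says that $\rho\le\beta\vartheta$. Suppose that a run fails. Choose cuts along which $y_n$ converges, and translate the limit, which is not a solution, to $0$. We have
$$d_n=\lambda_n(F_n+o(1))+u_n,\qquad u_n\in N_{\mathbb K}(y_n).$$
These relations, as well as (2), (12) and $z_n-y_n=o(\lambda_n)$, survive orthogonal projection onto the span of $\mathbb K$. We may therefore assume that $\mathbb K$ has interior.

Choose $h\in\operatorname{int}\mathbb K$ with $\langle F(0),h\rangle<0$. Put $p_n=-\langle d_n,h\rangle$ and $g_n=\langle v_n,h\rangle$, so that
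$$g_{n+1}=\vartheta g_n+\beta p_n.$$
If $\mathbb K$ contains the ball of radius $2\delta$ about $h$ and $\|y_n\|\le\delta$, then $\langle u_n,h\rangle\le-\delta\|u_n\|$. Hence, for suitable $\delta,c>0$,
$$p_n\ge c(\lambda_n+\|u_n\|+\|d_n\|)\quad\text{whenever $n$ is large and }\|y_n\|\le\delta.\tag{14}$$

*Step 1: the run converges to $0$.* Along the chosen cuts, (12) gives
$$p_n+(\beta\vartheta-\rho)p_{n-1}+\vartheta^2g_{n-1}=o(\lambda_n).$$
By (14), this forces $\vartheta>0$ and $g_{n-1}<0$.

Suppose that $\|y_k\|>\delta$ infinitely often. Let $m-1$ be the last such index before a chosen cut $n$; then $m\to\infty$. Inside the ball, $g_k\ge0$ implies $g_{k+1}>0$. So $g_k<0$ for $m\le k<n$, and $\beta\sum_{k=m}^{n-2}p_k\le|g_m|$. By (14) and (2),
$$\|x_{n-1}-x_{m-1}\|\le\sum_{k=m}^{n-1}\|v_k\|\le C\|v_m\|\to0.$$
This contradicts $\|y_{m-1}\|>\delta$ and $y_n\to0$.

Thus (14) and $g_k<0$ hold for all large $k$. The negative sequence $\vartheta^{-k}g_k$ has increments $\beta\vartheta^{-k-1}p_k$, so $\sum\vartheta^{-k}p_k<\infty$. Hence $\vartheta^{-k}v_k$ converges, and by (12) its limit is $0$. It follows that $x_k\to0$ and
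$$v_{n+1}=\beta\sum_{j\ge1}\vartheta^{-j}d_{n+j},\qquad\xi_{n+1}=\gamma\sum_{j\ge1}d_{n+j}.\tag{15}$$

*Step 2: sizes at a cut.* From now on, $n$ is any late cut. By (12) and (15),
$$\rho p_{n-1}+\beta\sum_{j\ge1}\vartheta^{-j}p_{n+j}=\rho p_n+o(\lambda_n).$$
Since $p_{n\pm1}\ge c\kappa\lambda_n$, we obtain $\rho>0$ and
$$p_{n-1}<p_n,\qquad\sum_{j\ge1}\vartheta^{-j}p_{n+j}\le\frac\rho\beta\,p_n\le\vartheta p_n.\tag{16}$$
In particular, $p_{n+1}<p_n$. So late cuts are never consecutive, and $\lambda_{n-1}=\lambda_n$.

Now use $y_k=-\sum_{i\ge k+2}v_i-\rho d_k+o(\lambda_k)$. With (15) and (16), it gives $\|y_k\|\le Cp_n$ for $k\ge n-1$. Since $g_i<0$, it also gives $\langle y_n,h\rangle\ge\rho p_n/2$. Thus $\|y_n\|$ is comparable to $p_n$.

*Step 3: testing with $y_n$.* We have $\langle u_k,y_k\rangle=o(\|u_k\|\|y_k\|)$. Indeed, this product is nonnegative because $0\in\mathbb K$, while every limit of the vectors $u_k/\|u_k\|$ belongs to $N_{\mathbb K}(0)$.

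Put $\chi=\langle F(0),y_n\rangle$. Since $\langle u_k,y_n\rangle\le\langle u_k,y_k\rangle$, uniformly in $k\ge n-1$,
$$\langle d_k,y_n\rangle\le\lambda_k\chi+o(p_kp_n).$$
For $k=n-1$ and $k=n$, equality holds up to $o(p_n^2)$, because $a_n=o(\lambda_n)$. So (12) gives $\langle v_{n+1},y_n\rangle=o(p_n^2)$.

Let $S_n=\sum_{k>n}\lambda_k$. Taking inner products of (15) with $y_n$ yields
$$\chi\sum_{j\ge1}\vartheta^{-j}\lambda_{n+j}\ge-o(p_n^2),\qquad\|y_n\|^2\le\chi(\gamma S_n-\rho\lambda_n)+o(p_n^2).$$
If $\chi\le0$, the first inequality gives $|\chi|\lambda_n=o(p_n^2)$, and then the second contradicts Step 2. Hence $\chi>0$, and $\rho\lambda_n\le\gamma S_n$ at every late cut.

Let $n$ and $n'=n+l$ be successive late cuts. Then
$$S_n=l\lambda_{n'}+S_{n'}\le(1+l\gamma/\rho)S_{n'}.$$
With (16) and $\vartheta<1/4$, this gives
$$\frac{p_{n'}}{S_{n'}}\le\vartheta^l\Big(\frac\rho\beta+\frac l{1-\vartheta}\Big)\frac{p_n}{S_n}\le\frac12\,\frac{p_n}{S_n}.$$
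But (14) and (16) give $p_n\ge cS_n$ at every late cut, a contradiction. ☐

*Proof of necessity.* Let $\sigma=1-\beta(1+\vartheta)>0$. We construct a run that circles forever and is cut once per lap, at a corner. Superscripts in parentheses denote coordinates, and a bar denotes the first two coordinates. Put
$$W=\{x\in\mathbb R^2:x^{(2)}\ge0,\ x^{(1)}+2x^{(2)}\ge0\},\qquad\mathbb K=W\times\mathbb R,\qquad V=(\sigma/4,-1).$$
Fix a $C^2$ curve $\Gamma:[0,5]\to W$, injective on $[0,5)$ and with $\Gamma'\ne0$, such that:

- $\Gamma^{(1)}(t)=\sigma t/4$ on $[0,2]$, and $\Gamma^{(2)}=0$ on $[0,1]$;
- $\Gamma(t)\in\operatorname{int}W$ for $1<t<5$;
- $\Gamma(t)=(t-5)V$ on $[3,5]$.

Let $U(t)=\Gamma'(t)-(0,[1-t]_+)$, so that $U(0)=U(5)=V$. Fix $r_-,r_+$ with $\max\{\kappa,1-\beta/2\}<r_-<r_+<1$.

*Step 1: the values of $F$.* Start from $x_0=x_1=y_0=(0,0,3+\max\|\Gamma\|)$, with $\lambda_1$ small and $\bar F_0=-V$. We choose the values $F_n$ as the run proceeds.

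A lap starting at index $m$ has a constant step $\lambda$ and a clock $t_n=\gamma\lambda(n-m)$. It ends at the last index with $t_n\le5$, which we call $j+1$, with a cut of ratio in $(r_-,r_+)$. We take $\bar F_n=-U(t_n)$, apart from a correction of size $O(\lambda)$ in Step 3.

For $n\ne j+1$, choose $F_n^{(3)}$ so that $\sqrt\lambda<\langle F_n,y_n\rangle<2\sqrt\lambda$. At $j+1$, the choice made in Step 4 will also give a value of order $\sqrt\lambda$. At every index we avoid the finitely many choices for which $y_{n+1}$ repeats an earlier point.

The estimates below are proved by induction on $n$, together with $y_n^{(3)}\ge1$ and $\|\bar y_n-\Gamma(t_n)\|\le1$. These two bounds keep $F_n$ bounded. All constants are independent of the lap and of $\lambda_1$.

From $w_{n+1}-z_n=\sigma d_n+\vartheta^2v_n$ and $y_n\in E_{n+1}$ we obtain
$$\|d_{n+1}\|+\tfrac12\|v_{n+1}\|\le(1-\beta/2)\big(\|d_n\|+\tfrac12\|v_n\|\big)+C\lambda_n.$$
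Since $r_n>r_->1-\beta/2$, the vectors $d_n$, $v_n$ and $\xi_n-y_n$ are $O(\lambda)$.

The vector $d_n-\lambda F_n$ is a nonnegative multiple of $u_n$, and $\langle u_n,y_n\rangle=0$ because $\mathbb K$ is a cone. Hence
$$\|\xi_{n+1}\|^2=\|\xi_n\|^2-2\gamma\lambda\langle F_n,y_n\rangle+O(\lambda^2).$$
So each lap lowers the radius by an amount of order $\sqrt\lambda$, and the total loss is $O(\sqrt{\lambda_1})$. This preserves $y_n^{(3)}\ge1$. It also shows that $\|y_n\|$ tends to a limit $R$, with $\|y_n\|>R$ for every $n$.

*Step 2: following the curve.* Each lap starts with
$$\bar y_{m-1}=0,\qquad\bar F_{m-1}=-V,\qquad v_m^{(1)}\ge0,\qquad w_m^{(1)}+\lambda\sigma/4\ge\lambda\beta\sigma/8.\tag{17}$$
This is clear for the first lap and is checked for the others in Step 4.

On points with positive first coordinate, $P_W$ changes only the second coordinate. By induction, while $t_n\le2$, we therefore have $d_n^{(1)}=-\lambda\sigma/4$, and $y_n^{(1)}$ increases by at least $\lambda\beta\sigma/8$ per step.

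In the same range,
$$\xi_{n+1}^{(2)}\ge\xi_n^{(2)}+\gamma\lambda U^{(2)}(t_n),$$
with equality unless $y_n^{(2)}=0$. Summing from the last index with $y_k^{(2)}=0$ gives $\xi_n^{(2)}\le\Gamma^{(2)}(t_n)+O(\lambda)$. The reverse bound follows from $y_n^{(2)}\ge0$ when $t_n\le1$, and by summing from time $1$ when $t_n>1$.

Thus $\bar y_n=\Gamma(t_n)+O(\lambda)$ up to time $2$. By Riemann sums this persists up to time $9/2$, since the iterates are then interior. From time $2$ on, (2) also gives $\bar y_n-\bar y_{n-1}=\gamma\lambda\Gamma'(t_n)+o(\lambda)$.

*Step 3: aiming at the corner.* Put $\nu=-\gamma(1/4,1/2)\in N_W(0)$ and
$$\hat x_n=\lambda\big[\nu+((n-j)\gamma-1-\vartheta\gamma)V\big].$$
In the interior, the planar recursion is $\bar x_{n+1}=\bar w_n-\beta\lambda\bar F_n$. The sequence $\hat x_n$ solves it with $\bar F_n=-V$, and $\hat x_n=\Gamma(t_n)+O(\lambda)$ for $t_n\ge3$.

Let $\tilde x_n$ be the planar sequence of Step 2. Replace it by
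$$\bar x_n=(1-\psi_n)\tilde x_n+\psi_n\hat x_n,\qquad\psi_n=\min\{1,[t_n-3]_+\}.$$
Both $\hat x_n-\tilde x_n$ and $\psi_{n+1}-\psi_n$ are $O(\lambda)$ during the transition. So this sequence is produced by changing $\bar F_n$ by $O(\lambda)$. After the transition we keep $\bar F_n=-V$.

Then $\bar w_n+\lambda V=\lambda(\nu+(n-j)\gamma V)$ up to index $j$. For $n<j$ this point is interior to $W$. At $n=j$ it equals $\lambda\nu$, so $\bar y_j=\bar z_j=0$. Next,
$$\bar w_{j+1}+\lambda V=\lambda(\sigma\nu+\gamma V)=\big(0,-\lambda\gamma(1+\sigma/2)\big)\in N_W(0).$$
Hence $\bar y_{j+1}=\bar z_{j+1}=0$ as well.

*Step 4: the cut.* A cut requires $\mu a_n<\lambda\|F_n-F_{n-1}\|$, and the right side is $O(\lambda^{3/2})$. For $m\le n\le j$ we have $a_n\ge c\lambda$ with a constant $c>0$, so no cut occurs there.

For these $n$, $F_n^{(3)}=O(\sqrt\lambda+\lambda(j-n))$. The third coordinate is unconstrained, so (2) gives $a_{j+1}=O(\lambda^{3/2})$. Also $a_{j+1}>0$, since the points $y_n$ are distinct. Take
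$$F_{j+1}^{(3)}=F_j^{(3)}+s\,a_{j+1}/\lambda,\qquad s>0,\qquad r_-<\tfrac\mu2(1+s^{-2})<r_+.$$
Then $\langle F_{j+1},y_{j+1}\rangle$ is positive and of order $\sqrt\lambda$. Moreover, $b_{j+1}=sa_{j+1}$ and $\lambda D_{j+1}=b_{j+1}^2$. So the required cut occurs.

Finally, $v_{j+2}^{(1)}=\rho\gamma\lambda/4\ge0$ and $w_{j+2}^{(1)}\ge-\rho\lambda\sigma/4$. Since $r_--\rho>\beta/2$, (17) holds for the next lap.

*Step 5: the operator.* All cluster points of the run lie on the loop
$$L=\Big\{\Big(\Gamma(t),\sqrt{R^2-\|\Gamma(t)\|^2}\Big):0\le t\le5\Big\},$$
which contains no $y_n$. On $L$, define $F$ by $\bar F=-U(t)$ and $\langle F(x),x\rangle=0$. Together with $F(y_n)=F_n$, this defines a continuous map on the compact set $A=L\cup\{y_n:n\ge0\}$.

Let $\tilde F$ be a continuous extension to $\mathbb R^3$, given by Tietze's theorem. Put $\psi(x)=[1-2\operatorname{dist}(x,A)]_+$, which vanishes near $0$, and set
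$$F(x)=\psi(x)\Big(\tilde F(x)+\frac{[-\langle\tilde F(x),x\rangle]_+}{\|x\|^2}\,x\Big)+(1-\psi(x))\,x.$$
This map is uniformly continuous and has the prescribed values on $A$. It satisfies $F(0)=0$ and $\langle F(x),x\rangle\ge0$, with equality only on $L\cup\{0\}$.

On a cone, every solution satisfies $\langle F(x),x\rangle=0$. No point of $L$ is a solution, because for $0\le t<5$ the direction $(\Gamma'(t),0)$ is feasible and its inner product with $F$ is $-\|\Gamma'(t)\|^2$. Thus $0$ is the only solution, and (a1) holds. The problem belongs to $\mathcal V$, and no cluster point of the run solves it. ☐

## 5. Numerical illustration

**Example 5.1.** On $\mathbb K=\mathbb R$, take
$$F(y)=\tfrac5{12}\operatorname{sgn}(y)\sqrt{|y|}-1.$$
This map is strictly increasing and Hölder continuous, and its zero is $5.76$. Choose $\vartheta=0$, $\beta=1/2$ and $\mu=1/17$, which satisfy (1). Start from $y_0=1$, $x_1=-13/24$ and $\lambda_1=1/2$. Substitution shows that the run under (R) is
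$$\lambda_n=2^{-n},\qquad y_n=(-\tfrac14)^n,\qquad z_n=y_{n+1},\qquad x_n=-2^{-n}+\tfrac16(-\tfrac14)^n.$$
In particular, $a_n/b_n=4$, so (13) gives $r_n=17\mu/2=1/2$.

Table 1: Exact values in Example 5.1.

| $n$ | $\lambda_n$ | $x_n$ | $y_n$ | $F(y_n)$ |
|---|---|---|---|---|
| 1 | 1/2 | −13/24 | −1/4 | −29/24 |
| 2 | 1/4 | −23/96 | 1/16 | −43/48 |
| 3 | 1/8 | −49/384 | −1/64 | −101/96 |
| 4 | 1/16 | −95/1536 | 1/256 | −187/192 |

**Discussion:**

(i) The quantity $\|w_n-y_n\|+\|z_n-y_n\|$ tends to zero geometrically, while $F(y_n)\to-1$. A tolerance test on this quantity accepts a wrong answer.

(ii) From the same start, rule (R$^+$) gives convergence to $5.76$, by Theorem 3.2.

(iii) Inertia can also help. If $\beta>\big(\frac{1-\vartheta}{1+\vartheta}\big)^2$, then $q$ has no real zero. Without inertia, reliability on equations requires $\beta>1-\mu/2$.

(iv) The experiments in [9] use $\vartheta=\mu=0.12$ and $\beta=0.8$. These values are reliable on equations, and would not be with $\vartheta=0$. They are not reliable on $\mathcal V$ under any safeguard (R$_\kappa$), since $\beta(1+\vartheta)=0.896<1$.

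## 6. Conclusion

In Euclidean spaces, and for constant parameters in the range (1), the plain self-adaptive Popov method converges under any modulus of continuity. Once inertia or relaxation is present, the Lipschitz-type condition of [9] cannot be replaced by any weaker modulus for equilibrium problems. Equations and safeguarded variational inequalities have their own exact thresholds. Rule (R$^+$) removes the obstruction without further evaluations of the bifunction.

These are worst-case results, and we do not claim that failure is typical. We have not treated infinite-dimensional spaces. We also leave open whether $\beta(1+\vartheta)\ge1$ remains necessary in Theorem 4.3 when $F$ is required to be pseudomonotone on all of $\mathbb K$.
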